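# Which Minimizer Does Adaptive Dual Averaging Select? Noise-Weighted Projections and Cycling Sparsity Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

The Regularized Adaptive Momentum Dual Averaging method (RAMDA) identifies the structure of its limit point, provided that it has one. We ask which point it selects when a convex problem has many minimizers. For generalized linear losses and any finite convex regularizer, we show that the iterates track the projection of the initial point onto the solution set, in a metric given by the gradient noise accumulated so far. The noise depends in turn on the iterate, and we derive the differential equation governing this feedback. If every sample loss is convex, the iterates converge almost surely to an explicit minimizer that does not depend on the step sizes. If only the expected loss is convex, the feedback can reproduce any smooth inward-pointing flow on a cube. On a three-variable lasso problem, with square-summable effective steps, RAMDA almost surely returns forever to three disjoint supports. Bounded iterates, convexity, and the Kurdyka–Łojasiewicz property therefore do not suffice for convergence or for a stable structure. A running maximum in the preconditioner restores convergence. All results allow momentum and inexact subproblem solutions.

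## 1 Introduction

A sparsity-inducing regularizer is meant to tell us which parameters of a model can be removed, so the zero pattern produced in training should eventually stop changing. Huang and Lee [1] designed RAMDA to combine this property with a diagonal adaptive preconditioner. Under regularity and step-size conditions, they showed that a limit of the iterates is stationary and that its structure is found in finitely many steps. The existence of the limit is a hypothesis of their theorems. They mention the Kurdyka–Łojasiewicz (KL) property and bounded iterates as the usual route to it, and leave the matter open.

Overparameterized models have many minimizers, often with different structures. In this situation two features of RAMDA interact. Its subproblem stays centered at the initial point, so the iterates are always pulled toward that point. The strength of the pull in each coordinate is set by squared stochastic gradients, which need not vanish at a minimizer when data are augmented. The pull becomes negligible compared with the objective, but along the solution set the objective offers no resistance. We ask which minimizer this pull selects, and whether it selects one at all.

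There are three difficulties. (i) *Stability*: the preconditioner and the noise can grow together, so boundedness of the iterates needs proof. (ii) *Selection*: the pull is of lower order than the other terms of the subproblem, and its metric need not converge. (iii) *Nonconvergence*: the feedback in our counterexample has an equilibrium, which must be excluded with probability one.

We handle the first difficulty with a potential function for dual averaging. For the second, we control the accumulated residuals on average and then pass to the last iterate. For the third, we relate the preconditioner to learning in a rock–paper–scissors game and show that noise pushes it away from the equilibrium.

Our contributions are the following.

1. ***A selection rule.*** The iterates track a noise-weighted projection of the initial point, and the weights follow an explicit differential equation (Theorem 2).
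2. ***Convergence with an explicit limit.*** RAMDA converges when the sample losses are convex. With a one-line safeguard, convexity of their mean is enough (Theorem 1). Neither result assumes anything about the trajectory.
3. ***Structures that never settle.*** Without the safeguard, the support can cycle almost surely on a lasso problem (Theorem 3). By changing only the noise, we can prescribe the motion along the solution set (Theorem 4).

## 2 Related Work

**Dual Averaging and Structure Identification.** Dual averaging is due to Nesterov [2] and its regularized form to Xiao [3]. The identification results of Lee and Wright [4] and Duchi and Ruan [5] concern a unique minimizer, while those of [1, 6] are conditional on convergence. RAMDA takes its preconditioner from MADGRAD [7], which is the case of a zero regularizer below. Qiu, Jiang, and Milzarek [8] prove convergence and identification on definable problems for a different, nonadaptive method. Liu et al. [9] bound gradient norms for nonconvex dual averaging.

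**Convergence of Iterates.** Deterministic AdaGrad converges on smooth convex problems [10, 11]. Besançon and Le [11] give a nonconvex counterexample. Anagnostides et al. [12] give one for continuous-time Euclidean dual averaging, and prove that this method converges for analytic objectives on polytopes. Both counterexamples use objectives that oscillate infinitely often. Ours is convex and piecewise quadratic. It also differs from the failure of Adam found by Reddi, Kale, and Kumar [13], since our objective values do converge to the optimum. Our safeguard is borrowed from their AMSGrad.

**Selection among Minimizers.** Unregularized dual averaging can be viewed as stochastic gradient descent with a vanishing Tikhonov term [14]. For a fixed metric and suitable schedules, such terms select the minimum-norm solution [15, 16]. Theorem 1 is a result of this kind for a metric generated by the algorithm. Li, Wen, and Lyu [17] derive coupled slow dynamics for Adam and its preconditioner in a small-learning-rate limit. Their drift is related to sharpness. Ours comes from the initial point and is present even when the Hessian is constant.

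**Learning in Games.** The mechanism of our cycle is Shapley's for fictitious play [18, 19], and our Lyapunov function is modeled on those for perturbed best responses [20]. We use Benaïm's theory of stochastic approximation [21]. Avoidance of unstable equilibria goes back to Pemantle [22], but we give a direct proof because our recursion has several time scales.

## 3 Problem Setting and Algorithm

We consider
$$\min_{W\in\mathbb R^n}\ F(W):=f(W)+\psi(W),\qquad f(W):=\mathbb E_{\xi\sim\mathcal D}[f_\xi(W)],\tag{1}$$
with solution set $\mathcal Z$. We write $\circ$ for the entrywise product, $\mathbf 1$ for the vector of ones, and $\|x\|_P^2=\langle x,Px\rangle$. Roots, logarithms, and maxima of vectors are entrywise.

RAMDA starts from $\hat W^0=W^0$, $V^0=U^0=0$, and $\alpha_0=0$, and has a parameter $\epsilon>0$. At iteration $t$ it draws an independent sample $\xi_t$, computes $G^t=\nabla f_{\xi_t}(W^{t-1})$ and $s_t=\eta_t\sqrt t$, and sets
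$$\alpha_t=\alpha_{t-1}+s_t,\qquad V^t=V^{t-1}+s_tG^t,\qquad U^t=U^{t-1}+s_tG^t\circ G^t.$$
The preconditioner and the subproblem objective are
$$P^t=\operatorname{Diag}\big(\sqrt[3]{U^t}+\epsilon\big),\qquad Q_t(W)=\alpha_t\psi(W)+\langle V^t,W\rangle+\tfrac12\|W-W^0\|_{P^t}^2.\tag{2}$$
Using only the samples drawn so far, a solver returns $\hat W^t$ such that
$$z^t\in\partial Q_t(\hat W^t)\quad\text{for some }z^t\text{ with }\|z^t\|\le\epsilon_t.\tag{3}$$
The next iterate is $W^t=(1-c_t)W^{t-1}+c_t\hat W^t$. As in [1], the structure is read from $\hat W^t$. The additional descent condition imposed there is allowed but not needed.

**Assumption 1.**

- (a) The functions $f,\psi:\mathbb R^n\to\mathbb R$ are convex, and $\mathcal Z\neq\emptyset$.
- (b) Every $\nabla f_\xi$ is $L$-Lipschitz, and $\mathbb E\|\nabla f_\xi(W^0)\|^4<\infty$.
- (c) There is $\nu>0$ with $\mathbb E\min\{1,(\partial_if_\xi(W))^2\}\ge\nu$ for all $W$ and $i$.

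Part (c) says that no coordinate of the stochastic gradient dies out. It holds, for example, for least squares with independent nondegenerate label noise and no identically zero feature. The individual losses $f_\xi$ may be nonconvex.

**Assumption 2.** The parameters are deterministic, $s_t>0$ is nonincreasing, and $c_t\in(0,1]$ is nondecreasing. With $\gamma_t:=s_t\alpha_t^{-1/3}$, we have
$$\alpha_t\to\infty,\qquad \sum_t\gamma_t^2<\infty,\qquad\sum_t\epsilon_t^2<\infty.$$

The effective step size is $\gamma_t$, so these are Robbins–Monro conditions. For $\eta_t=\eta t^{-a}$ they hold exactly when $3/4<a\le3/2$.

The lower threshold is necessary for our selection rule. Take $n=1$, $\psi=0$, $f_\xi(W)=\xi W$ with a random sign $\xi$, and exact subproblem solutions. Then $\hat W^t-W^0$ is asymptotically normal with variance of order $t^{1-4a/3}$ for $0\le a\le3/4$. It does not tend to zero, although $W^0$ is optimal.

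## 4 The Selection Map

For $W\in\mathbb R^n$ and $u\in(0,\infty)^n$, define
$$m(W):=\mathbb E[\nabla f_\xi(W)\circ\nabla f_\xi(W)],\qquad \Pi(u):=\arg\min_{Z\in\mathcal Z}\sum_i u_i^{1/3}(Z_i-W_i^0)^2.$$
Put $u^t=U^t/\alpha_t$, $\beta_t=s_t/\alpha_t$, and $\tau_t=\sum_{k\le t}\beta_k=\log\alpha_t+O(1)$. Then
$$u^t=u^{t-1}+\beta_t(G^t\circ G^t-u^{t-1}).\tag{4}$$
If $W^t$ stays near $\Pi(u^t)$, this is a stochastic approximation of
$$\dot u=m(\Pi(u))-u.\tag{5}$$
We say that a sequence $\{x^t\}$ *follows* a semiflow $\varphi$ if, for every $T>0$,
$$\max\big\{\|x^k-\varphi_{\tau_k-\tau_t}(x^t)\|:\ 0\le\tau_k-\tau_t\le T\big\}\to0\quad\text{as }t\to\infty.$$
This is the asymptotic pseudotrajectory property of [21].

RAMDA uses $P^t=\operatorname{Diag}(\alpha_t^{1/3}p^t+\epsilon)$ with $p^t=\sqrt[3]{u^t}$. We also consider the *safeguarded* variant $p^t=\sqrt[3]{\max_{k\le t}u^k}$ and the *nonadaptive* variant $p^t=\mathbf 1$.

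## 5 Analysis

We state the general results here and prove them in Appendix A. The first describes the possible limits and gives conditions under which a limit exists.

**Theorem 1.** *Under Assumptions 1 and 2, the following statements hold almost surely. For RAMDA and both variants, $\{W^t\}$ is bounded and $\hat W^t-W^t\to0$. Moreover:*

- *(a) If RAMDA converges to $\bar W$, then $\bar W=\Pi(m(\bar W))$.*
- *(b) If $m$ equals a constant $\mu$ on $\mathcal Z$, then RAMDA converges to $\Pi(\mu)$. This applies whenever every $f_\xi$ is convex.*
- *(c) With no condition on $m$, the safeguarded variant converges to $\Pi(\sup_tu^t)$ and the nonadaptive variant converges to $\Pi(\mathbf 1)$.*

The limit in (b) is deterministic and does not depend on the step sizes, momentum, or solver. Identification now follows as in [1], without the hypothesis $\|W^{t+1}-W^t\|=o(\beta_t)$ used there.

**Corollary 1.** *In cases (b) and (c), the following holds almost surely. If $F$ is partly smooth at the limit $\bar W$ relative to a $\mathcal C^2$ manifold $\mathcal M$, in the sense of [23], and $0\in\operatorname{ri}\partial F(\bar W)$, then $\hat W^t\in\mathcal M$ for all large $t$.*

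The next theorem describes the iterates whether or not they converge. It concerns losses of the form
$$f(W)=\ell(AW)+\langle q,W\rangle,\qquad \ell\in\mathcal C^2,\quad\nabla^2\ell\succ0,\tag{6}$$
where $A$ is any matrix. This includes all convex quadratics and logistic regression on a finite data set. The regularizer may be, for example, the group lasso or the nuclear norm.

**Theorem 2.** *Under Assumptions 1 and 2 and (6), RAMDA almost surely satisfies*
$$\|W^t-\Pi(u^t)\|\to0,$$
*and $\{u^t\}$ follows the semiflow of (5). In particular, $F(W^t)\to\min F$.*

## 6 Examples

The proofs for this section are in Appendix B.

**Duplicated Features.** Let $n=3$ and
$$f(W)=\tfrac12(W_1+W_2+W_3-2)^2,\qquad\psi(W)=\|W\|_1.\tag{7}$$
The solution set is the probability simplex, with vertices $\mathbf e_1,\mathbf e_2,\mathbf e_3$. For $W^0=0$ we have $\Pi(u)_i\propto u_i^{-1/3}$. Every possible limit of RAMDA is then dense, although minimizers with one nonzero entry exist.

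**A Cycling Support.** Keep (7), and let $\xi=(\sigma_0,\dots,\sigma_6)$ consist of independent uniform signs. With the indices of $W$ taken modulo 3, set
$$f_\xi(W)=f(W)+\frac{\sigma_0}2\|W\|^2+\sum_{i=1}^3\big[\sigma_i(W_i+1)(W_{i+1}-2)+\sigma_{i+3}W_i\big].\tag{8}$$
These quadratics have mean $f$ and satisfy Assumption 1 with $\nu=1/2$.

**Theorem 3.** *Run RAMDA on (7)–(8) from $W^0=R\mathbf 1$ with $R\ge200$. Let Assumption 2 hold with $\eta_t=\eta t^{-a}$, where $\eta>0$ and $3/4<a<1$. Then almost surely:*

- *(a) The iterates are bounded and $F(W^t)\to\min F$.*
- *(b) Each of $\mathbf e_1,\mathbf e_2,\mathbf e_3$ is an accumulation point of $\{W^t\}$.*
- *(c) There is $\theta>0$ such that, for each $j\in\{1,2,3\}$, infinitely many $t$ satisfy*
$$\operatorname{supp}\hat W^k=\{j\}\quad\text{for all }k\in[t,(1+\theta)t].$$

*For every other schedule in Assumption 2, these conclusions hold almost surely outside the event $W^t\to\mathbf 1/3$.*

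The objective is semialgebraic, so it has the KL property. The theorem does not contradict [1]. It shows that the convergence event on which those results are conditioned can have probability zero. By Theorem 1(c), both variants converge on the same instance. Part (c) also shows that a pattern can stay fixed for a constant fraction of an arbitrarily long run and later be replaced by a disjoint one.

**Prescribed Dynamics.** The same mechanism produces general flows, with the objective held fixed.

**Theorem 4.** *Let $X$ be a smooth vector field on $\mathbb R^d$ that points strictly into $\mathcal K=[2/3,3/4]^d$ on every face. For $W=(x,x')\in\mathbb R^{2d}$, let*
$$f(W)=\tfrac12\|x+x'-2\cdot\mathbf 1\|^2,\qquad\psi(W)=\|W\|_1,\qquad W^0=0.$$
*For every sufficiently small $\kappa>0$, there is a finite family of smooth losses with mean $f$ that satisfies Assumption 1 and has the following property. Under Assumption 2, the block $x^t$ of the RAMDA iterates almost surely lies in $\mathcal K$ for large $t$ and follows the semiflow of $\dot x=\kappa X(x)$.*

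## 7 Conclusions

RAMDA chooses among minimizers by projecting its initial point in a metric learned from the noise. Convex sample losses make that noise constant on the solution set, and the method converges. Nonconvex sample losses can keep the metric moving and prevent any structure from being retained, even when their mean is a convex quadratic. A running maximum restores convergence.

Our analysis does not cover nonconvex expected losses, constant learning rates, or parameters $c_t\to0$. In Theorem 3, we have not excluded convergence to the barycenter when $a\ge1$.

# Appendices

## A Proofs of the General Results

### A.1 Preliminaries

Asymptotic statements hold almost surely, and their constants may depend on the sample path. We write $\mathbb E_{k-1}$ for expectation given the first $k-1$ samples. Define the martingale differences
$$M^k=G^k-\nabla f(W^{k-1}),\qquad\tilde M^k=G^k\circ G^k-m(W^{k-1}).$$
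We use Kronecker's lemma and the following standard fact.

**(M)** A locally square-integrable martingale with predictable quadratic variation $A_t$ converges on $\{A_\infty<\infty\}$ and is $o(A_t)$ on $\{A_\infty=\infty\}$.

Since $\beta_k=\gamma_k\alpha_k^{-2/3}$, we have $\sum\beta_k^2<\infty$. Put $d_k=s_k\alpha_k^{-2/3}=\beta_k\alpha_k^{1/3}$, so that $\sum_{k\le t}d_k\le3\alpha_t^{1/3}$. Call a sequence $x_k\ge0$ *negligible* if $\sum_{k\le t}s_kx_k=o(\alpha_t)$. Summation by parts then gives $\sum_{k\le t}d_kx_k=o(\alpha_t^{1/3})$.

Fix $Z^*\in\mathcal Z$, let $g=\nabla f(Z^*)$, and set
$$\tilde f(W)=f(W)-f(Z^*)-\langle g,W-Z^*\rangle,\qquad\tilde\psi(W)=\psi(W)-\psi(Z^*)+\langle g,W-Z^*\rangle.$$
These functions are convex and nonnegative, and their sum is $F-\min F$. Hence both vanish on $\mathcal Z$, and $\nabla f=g$ there. Write $\delta_t=F(W^t)-\min F$.

We next check that (5) is well posed. Adding the variational inequalities for $x=\Pi(u)$ and $x'=\Pi(u')$ gives
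$$\|x-x'\|^2_{\operatorname{Diag}(\sqrt[3]{u'})}\le\big\langle(\sqrt[3]u-\sqrt[3]{u'})\circ(x-W^0),\,x'-x\big\rangle,$$
so $\Pi$ is locally Lipschitz. By Assumption 1, $m$ is locally Lipschitz and $\nu\le m_i(W)\le C(1+\|W\|^2)$. On the box $[\nu/2,K]^n$ we have $\|\Pi(u)\|^2=O(K^{1/3})$. This box is therefore forward invariant for all large $K$.

### A.2 A Potential Function and Stability

This subsection applies to all three preconditioners. Each is nondecreasing in $t$, with $P^0=\epsilon I$. Set $\epsilon_0=0$, $b_t=1/c_t-1$, $b_0=b_1$, and $W^{-1}=W^0$. For $Z\in\mathcal Z$, define
$$\begin{aligned}
\Lambda_t(Z)&=Q_t(Z)-Q_t(\hat W^t)+s_{t+1}\big(\tilde\psi(\hat W^t)+b_t\delta_{t-1}\big),\\
H_k(W)&=\tfrac12\|W-W^0\|^2_{P^k-P^{k-1}},\\
N_k(Z)&=\epsilon_{k-1}^2/\epsilon+s_k^2\|G^k-g\|^2_{(P^{k-1})^{-1}}+s_k\langle M^k,Z-\hat W^{k-1}\rangle.
\end{aligned}$$
The following estimate adapts the usual analysis of dual averaging [2, 3, 7]. We retain the term $-H_k(\hat W^k)$ because it determines the selection.

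**Lemma 1.** *For $Z\in\mathcal Z$,*
$$\Lambda_t(Z)\ge\tfrac14\|Z-\hat W^t\|_{P^t}^2-\epsilon_t^2/\epsilon,\tag{9}$$
$$\Lambda_k(Z)\le\Lambda_{k-1}(Z)-s_k\delta_{k-1}+H_k(Z)-H_k(\hat W^k)+N_k(Z).\tag{10}$$

*Proof.* Strong convexity, (3), and Young's inequality give, for every $W$,
$$Q_t(W)-Q_t(\hat W^t)\ge\tfrac14\|W-\hat W^t\|_{P^t}^2-\epsilon_t^2/\epsilon.\tag{11}$$
This proves (9).

Up to a constant, $Q_k-Q_{k-1}=s_k(\tilde\psi+\langle G^k-g,\cdot\rangle)+H_k$. Let $D_k=Q_k(Z)-Q_k(\hat W^k)$. Apply (11) at time $k-1$ with $W=\hat W^k$, and use Young's inequality on $s_k\langle G^k-g,\hat W^{k-1}-\hat W^k\rangle$. This yields
$$D_k-D_{k-1}\le s_k\langle\nabla\tilde f(W^{k-1}),Z-\hat W^{k-1}\rangle-s_k\tilde\psi(\hat W^k)+H_k(Z)-H_k(\hat W^k)+N_k(Z).$$
Since $(1+b_j)W^j=\hat W^j+b_jW^{j-1}$, convexity gives
$$\begin{aligned}
\langle\nabla\tilde f(W^j),Z-\hat W^j\rangle&\le b_j\tilde f(W^{j-1})-(1+b_j)\tilde f(W^j),\\
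0&\le\tilde\psi(\hat W^j)+b_j\tilde\psi(W^{j-1})-(1+b_j)\tilde\psi(W^j).
\end{aligned}$$
Add these for $j=k-1$ and substitute. Inequality (10) follows from $s_{k+1}\le s_k$ and $s_{k+1}b_k\le s_kb_{k-1}$. ∎

**Lemma 2.** *Almost surely:*

- *(a) The sequences $\hat W^t,W^t,u^t$ are bounded, $\liminf_t u_i^t\ge\nu$, and $P^t_{ii}\asymp\alpha_t^{1/3}$.*
- *(b) Both $\sum_{k\le t}s_kM^k$ and $\sum_{k\le t}N_k(Z)$ are $o(\alpha_t^{1/3})$, the latter uniformly for bounded $Z$.*
- *(c) The series $\sum\beta_k\tilde M^k$ converges, and $\|u^t-u^r\|\le C(\tau_t-\tau_r)+o(1)$ as $r\to\infty$, uniformly in $t\ge r$.*
- *(d) We have $\sum_{k\le t}s_k\delta_{k-1}=O(\alpha_t^{1/3})$, and $\operatorname{dist}(W^{k-1},\mathcal Z)$ is negligible.*
- *(e) We have $\hat W^t-\hat W^{t-1}\to0$ and $\hat W^t-W^t\to0$.*

*Proof.* Apply (M) to the centered variables $\beta_k\min\{1,(G_i^k)^2\}$. Kronecker's lemma gives $\liminf u_i^t\ge\nu$. Hence $P^{k-1}\succeq c\alpha_k^{1/3}I$ for some $c>0$ and all $k\ge1$.

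Let $B_t=1+\max_{k\le t}\|\hat W^k\|$. Then $\|W^t\|\le B_t$ and $\mathbb E_{k-1}\|G^k\|^4\le CB_{k-1}^4$, with a deterministic $C$. The four series
$$\sum_k\frac{\beta_k\tilde M^k}{B_{k-1}^2},\qquad\sum_k\frac{\gamma_kM^k}{B_{k-1}^2},\qquad\sum_k\frac{\gamma_k\langle M^k,\hat W^{k-1}\rangle}{B_{k-1}^2},\qquad\sum_k\frac{\gamma_k^2\|G^k-g\|^2}{B_{k-1}^2}$$
converge, the first three by (M) and the last because its expectation is finite. By Kronecker's lemma, $u^t=O(B_{t-1}^2)$, and both sums in (b) are $o(\alpha_t^{1/3}B_{t-1}^2)$. In particular, $\|P^t\|=O(\alpha_t^{1/3}B_{t-1}^{2/3})$.

Summing (10), dropping the nonpositive terms, and using (9) gives
$$\|\hat W^t-Z^*\|^2\le O(B_{t-1}^{2/3})+o(B_{t-1}^2).$$
If $B_t\to\infty$, this fails at all sufficiently late times at which $B_t$ increases. Thus $B_t$ is bounded, which proves (a) and (b). Part (c) now follows from (M) and (4).

Summing (10) while keeping $s_k\delta_{k-1}$ proves the first claim in (d). The second follows because, for every $\theta>0$, an inequality $\operatorname{dist}(W,\mathcal Z)\le\theta+C_\theta(F(W)-\min F)$ holds on any fixed bounded set.

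For (e), add (11) at times $t-1$ and $t$, evaluated at $\hat W^t$ and $\hat W^{t-1}$ respectively. We get
$$\|\hat W^t-\hat W^{t-1}\|^2_{P^t}=O\big(1+s_t\|G^t\|+\|P^t-P^{t-1}\|\big).$$
The right side is $o(\alpha_t^{1/3})$, since $\gamma_tG^t\to0$ and $u^t-u^{t-1}\to0$. Finally,
$$\|\hat W^t-W^t\|\le(1-c_1)\big(\|\hat W^t-\hat W^{t-1}\|+\|\hat W^{t-1}-W^{t-1}\|\big),\tag{12}$$
so $\hat W^t-W^t\to0$. ∎

### A.3 Proof of Theorem 1 and Corollary 1

The opening claims of the theorem are in Lemma 2. Let $\mu$ be $m(\bar W)$ in case (a), the given constant in case (b), and $\sup_tu^t$ or $\mathbf 1$ in case (c). Set $Z=\Pi(\mu)$ and
$$\phi_i^k=(Z_i-W_i^0)^2-(W_i^{k-1}-W_i^0)^2.$$
We first show that
$$\sum_{k\le t}(P^k_{ii}-P^{k-1}_{ii})\phi_i^k=\tfrac13\mu_i^{1/3}\sum_{k\le t}d_k\phi_i^k+o(\alpha_t^{1/3}).\tag{13}$$

In cases (a) and (b), the sequence $\|m(W^{k-1})-\mu\|$ is negligible, by continuity and Lemma 2(d) respectively. Lemma 2(c) and Kronecker's lemma then give $u^t\to\mu$. By the mean value theorem,
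$$P^k_{ii}-P^{k-1}_{ii}=\big(\tfrac13\mu_i^{-2/3}+o(1)\big)d_k(G_i^k)^2.$$
The increments are nonnegative and sum to $O(\alpha_t^{1/3})$, so the $o(1)$ factor contributes $o(\alpha_t^{1/3})$ to (13). Write
$$(G_i^k)^2=\mu_i+\big(m_i(W^{k-1})-\mu_i\big)+\tilde M_i^k.$$
The middle term contributes $o(\alpha_t^{1/3})$ by negligibility. So does the last, by Kronecker's lemma, because $\sum\beta_k\tilde M_i^k$ and $\sum\beta_k\tilde M_i^k(W_i^{k-1}-W_i^0)^2$ converge by (M). Neither series involves $Z$, so $Z$ may be random. This proves (13) in these cases.

In case (c), $p^k$ increases to $\sqrt[3]\mu$, and
$$P^k_{ii}-P^{k-1}_{ii}=\big(\tfrac13\mu_i^{1/3}+o(1)\big)d_k+\alpha_k^{1/3}(p_i^k-p_i^{k-1}).$$
The last terms are nonnegative and sum to $o(\alpha_t^{1/3})$ by Kronecker's lemma. Thus (13) holds again.

Comparing $Z$ with the point of $\mathcal Z$ nearest to $W^{k-1}$ gives $\sum_i\mu_i^{1/3}\phi_i^k\le C\operatorname{dist}(W^{k-1},\mathcal Z)$. By (13) and Lemma 2(d, e),
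$$\sum_{k\le t}\big(H_k(Z)-H_k(\hat W^k)\big)\le o(\alpha_t^{1/3}).$$
Summing (10) yields $\Lambda_t(Z)\le o(\alpha_t^{1/3})$. By (9), $\hat W^t\to Z$, and hence $W^t\to Z$.

If every $f_\xi$ is convex, the standard cocoercivity inequality gives, for $Z,Z'\in\mathcal Z$,
$$\mathbb E\|\nabla f_\xi(Z)-\nabla f_\xi(Z')\|^2\le L\langle\nabla f(Z)-\nabla f(Z'),Z-Z'\rangle=0.$$
So $m$ is constant on $\mathcal Z$. This completes the proof of the theorem.

For the corollary, Lemma 2 gives $V^t/\alpha_t\to\nabla f(\bar W)$ and $P^t/\alpha_t\to0$. By (3), the vector
$$\nabla f(\hat W^t)+\alpha_t^{-1}\big(z^t-V^t-P^t(\hat W^t-W^0)\big)$$
lies in $\partial F(\hat W^t)$, and it tends to zero. We apply [23, Theorem 5.3]: at a nondegenerate stationary point of a prox-regular, partly smooth function, a sequence converging in point and value lies eventually on the active manifold if it has subgradients tending to zero. Since $F$ is finite and convex, it is continuous and prox-regular. ∎

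### A.4 Proof of Theorem 2

After a linear change of the argument of $\ell$, assume $\nabla^2\ell(AZ^*)=I$. On bounded sets, $\tilde f(W)\ge c\|A(W-Z^*)\|^2$. In particular, $AZ=AZ^*$ for all $Z\in\mathcal Z$.

*Step 1: accumulated residuals.* Put $y^t=A(W^t-Z^*)$ and
$$\hat y^t=A(\hat W^t-Z^*)=y^t+b_t(y^t-y^{t-1}).$$
Lemma 2(d), monotonicity of $s_k$, and the Cauchy–Schwarz inequality give
$$\begin{aligned}
\sum_{k\le t}s_k\big(\|y^{k-1}\|^2+\|\hat y^{k-1}\|^2\big)&=O(\alpha_t^{1/3}),\\
\sum_{k\le t}s_k\big(\|y^{k-1}\|+\|\hat y^{k-1}\|\big)&=O(\alpha_t^{2/3}).
\end{aligned}\tag{14}$$
Let $S^t=\sum_{k\le t}s_k\hat y^{k-1}$. Since $s_kb_{k-1}$ is nonincreasing and $y^k$ is bounded, summation by parts gives $S^t=\sum_{k\le t}s_ky^{k-1}+O(1)$. For every $\theta>0$ and bounded $y$,
$$\|\nabla\ell(AZ^*+y)-\nabla\ell(AZ^*)-y\|\le\theta\|y\|+C_\theta\|y\|^2.$$
Together with (14) and Lemma 2(b), this shows that
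$$V^t=\alpha_tg+A^\top(S^t+\rho^t)+o(\alpha_t^{1/3}),\qquad\rho^t=o(\alpha_t^{2/3}).\tag{15}$$

*Step 2: tracking on average.* Let $Z^t=\Pi(u^t)$, using $Z^*$ at the finitely many times at which this is undefined. This sequence is bounded. Comparing $Z^t$ with the solution nearest to $\hat W^t$ gives
$$\|Z^t-W^0\|_{P^t}^2-\|\hat W^t-W^0\|_{P^t}^2\le C\alpha_t^{1/3}\operatorname{dist}(\hat W^t,\mathcal Z)+O(1).$$
Insert this and (15) into the definition of $\Lambda_t$, and drop the term $-\alpha_t\tilde\psi(\hat W^t)\le0$. With (9), we obtain
$$-C\le\Lambda_t(Z^t)\le-\langle S^t+\rho^t,\hat y^t\rangle+\alpha_t^{1/3}\omega_{t+1},\tag{16}$$
where $\omega_{t+1}=C\operatorname{dist}(W^t,\mathcal Z)+o(1)$ can be taken nonnegative and is negligible.

The outer inequality in (16) bounds $\langle S^t,\hat y^t\rangle$ from above. Therefore
$$\begin{aligned}
\|S^t\|^2&=\sum_{k\le t}\big(2s_k\langle S^{k-1},\hat y^{k-1}\rangle+s_k^2\|\hat y^{k-1}\|^2\big)\\
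&\le2\max_{k<t}\|\rho^k\|\sum_{k\le t}s_k\|\hat y^{k-1}\|+o(\alpha_t^{4/3})=o(\alpha_t^{4/3}).
\end{aligned}$$
Thus $S^t+\rho^t=o(\alpha_t^{2/3})$. Using (14) and (16) once more,
$$\sum_{r<t}s_{r+1}\big(\Lambda_r(Z^r)+C\big)=o(\alpha_t^{4/3}),\tag{17}$$
and all summands are nonnegative.

*Step 3: the last iterate.* Fix $\theta\in(0,1/2)$. The indices $r<t$ with $\alpha_r\ge(1-\theta)\alpha_t$ have total weight $\sum s_{r+1}\ge\theta\alpha_t-s_1$. By (17), one of them satisfies $\Lambda_r(Z^r)=o(\alpha_t^{1/3})$.

For this $r$ we have $\tau_t-\tau_r\le2\theta$. Lemma 2(c) gives
$$\|Z^t-Z^r\|\le C\theta+o(1),\qquad\|P^t-P^r\|\le(C\theta+o(1))\alpha_t^{1/3},$$
with $C$ independent of $\theta$. Sum (10) from $r+1$ to $t$ with $Z=Z^r$. By (9) and the uniformity in Lemma 2(b),
$$\|\hat W^t-Z^r\|^2\le C\theta+o(1).$$
Since $\theta$ is arbitrary, $\hat W^t-Z^t\to0$, and so $W^t-Z^t\to0$.

Recursion (4) now reads
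$$u^t-u^{t-1}=\beta_t\big(m(\Pi(u^{t-1}))-u^{t-1}+o(1)+\tilde M^t\big).$$
The series $\sum\beta_t\tilde M^t$ converges, and $u^t$ lies eventually in an invariant box on which the vector field is Lipschitz. Gronwall's inequality, as in [21, Proposition 4.1], shows that $\{u^t\}$ follows (5). ∎

## B Proofs for the Examples

### B.1 Proof of Theorem 3

Part (a) follows from Theorems 1 and 2. Let $\bar x=\mathbf 1/3$. For $x\in\mathbb R^3$, write $[x]=\sum_jx_j\omega^j$, where $\omega=e^{2\pi\mathrm i/3}$. This linear map has kernel $\mathbb R\mathbf 1$. From (8),
$$m_i(W)=(W_1+W_2+W_3-2)^2+6+\|W\|^2+2W_{i-1}-4W_{i+1}.$$
Consequently,
$$[m(W)]=\lambda[W],\qquad\lambda=2\omega-4\bar\omega=1+3\sqrt3\,\mathrm i.\tag{18}$$
For $x\in\mathcal Z$ and $d=x-\bar x$, we also have
$$0<m_i(x)\le10,\qquad\langle d,m(x)\rangle=-2\sum_id_id_{i+1}=\|d\|^2.\tag{19}$$
A point $x\in\mathcal Z$ equals $\Pi(u)$ exactly when, for some $\vartheta$,
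$$u_i^{1/3}(R-x_i)\le\vartheta\ \text{ for all }i,\quad\text{with equality if }x_i>0.\tag{20}$$
In particular, $u_i\ge u_j$ implies $x_i\ge x_j$.

*Step 1: a function that increases near the diagonal.* Define
$$\Omega(x)=\sum_i(R-x_i)\log\frac{R-x_i}{R-1/3},\qquad\Phi(u)=\max_{x\in\mathcal Z}\big\{\langle\log u,x-\bar x\rangle-3\Omega(x)\big\}.$$
The function $\Omega$ is strongly convex on $\mathcal Z$, and the optimality conditions for this maximum are (20). Thus the maximizer is $\Pi(u)$, and $\Phi$ is continuously differentiable. Moreover, $\Phi\ge0$, with equality exactly when $\Pi(u)=\bar x$.

Taylor's theorem gives $0\le\Omega(x)\le\|x-\bar x\|^2/(2(R-1))\le1/(3(R-1))$ on $\mathcal Z$. With $\chi=u_{\max}/u_{\min}$, it follows that
$$\tfrac13\log\chi-\frac1{R-1}\le\Phi(u)\le\tfrac23\log\chi.\tag{21}$$

Put $\phi_0=2/(R-1)$. We claim that $\dot\Phi>0$ along (5) whenever $0<\Phi\le\phi_0$. Let $x=\Pi(u)$, $d=x-\bar x$, and $\varrho=\|d\|_1/2\in(0,2/3]$. Since the three entries of $d$ sum to zero, $\|d\|^2\ge\frac32\varrho^2$. We have $\dot\Phi=\sum_id_im_i(x)/u_i$, so (19) gives
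$$u_{\max}\dot\Phi\ge\|d\|^2-10(\chi-1)\varrho\ge\varrho\big(\tfrac32\varrho-10(\chi-1)\big).$$
If all entries of $x$ are positive, (20) gives $\chi\le(1+2\varrho/199)^3\le1+\varrho/30$. Otherwise $\varrho\ge1/3$, while (21) gives $\chi\le e^{9/199}<1.05$. In both cases $\dot\Phi>0$.

*Step 2: a dichotomy.* Let $\mathcal L$ be the set of accumulation points of $\{u^t\}$. By Theorem 2 and [21, Theorem 5.7], it is compact, invariant, and internally chain transitive. The last property implies that any two points of $\mathcal L$ can be joined by trajectory segments in $\mathcal L$ of duration at least one, separated by arbitrarily small jumps.

If $\Phi=0$ on $\mathcal L$, then $W^t\to\bar x$. Otherwise, choose $u\in\mathcal L$ with $\Phi(u)>0$ and put $\phi=\min\{\Phi(u),\phi_0\}$. By Step 1 and compactness, there is $\delta>0$ such that $\dot\Phi\ge\delta$ on $\mathcal L\cap\{\phi\le\Phi\le\phi+\delta\}$. A segment of duration at least one that starts in $\{\Phi\ge\phi\}$ therefore ends in $\{\Phi\ge\phi+\delta\}$. Chain transitivity gives $\Phi>\phi$ on all of $\mathcal L$. Applying this at $u$ shows that $\phi=\phi_0$.

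Thus either $W^t\to\bar x$, or $\Phi>\phi_0$ on $\mathcal L$.

*Step 3: cycling in the second case.* On $\mathcal L$, both $[u]$ and $[\Pi(u)]$ are nonzero. Because $\Pi$ preserves the order of the coordinates, they lie in a common closed sector of angle $\pi/3$. Since $\arg\lambda\in(\pi/3,\pi/2)$, equation (18) gives
$$\frac{d}{d\tau}\arg[u]=\operatorname{Im}\frac{\lambda[\Pi(u)]}{[u]}>0.$$
By compactness this speed is bounded below, so trajectories in $\mathcal L$ wind around the diagonal. For each $j$, the set $\mathcal L$ therefore contains a point with $u_j>u_{j+1}=u_{j-1}$. At this point (21) gives $\log\chi>3/(R-1)>3\log(R/(R-1))$, and hence
$$u_j^{1/3}(R-1)>u_i^{1/3}R\qquad(i\ne j).\tag{22}$$
Choose a compact neighborhood $\mathcal N_j$ of the point on which (22) holds. By (20), $\Pi=\mathbf e_j$ on $\mathcal N_j$. Theorem 2 now proves (b).

At large times with $u^t\in\mathcal N_j$, we have $\hat W^t=\mathbf e_j+o(1)$. Condition (3) reads
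$$\alpha_ty+V^t-P^t(R\mathbf 1-\hat W^t)=z^t,\qquad y\in\partial\|\hat W^t\|_1,\tag{23}$$
and $y_j=1$. Since $\nabla f$ is parallel to $\mathbf 1$, Lemma 2(b) gives $V_i^t-V_j^t=o(\alpha_t^{1/3})$. Subtracting coordinates in (23) yields
$$\alpha_t^{2/3}(1-y_i)=(u_j^t)^{1/3}(R-1)-(u_i^t)^{1/3}R+o(1)\qquad(i\neq j).$$
The right side is bounded and eventually positive. Thus $|y_i|<1$, which forces $\hat W_i^t=0$.

Finally, $\beta_k\le1/k$, so $\tau_k-\tau_t\le\theta$ for $t\le k\le(1+\theta)t$. Take $\theta$ small. By Lemma 2(c), a late visit close to the chosen point keeps $u^k$ in $\mathcal N_j$ throughout this interval. This proves (c) in the second case. Only Assumption 2 has been used so far, so the last sentence of the theorem is proved.

*Step 4: expansion at the barycenter.* Now let $\eta_t=\eta t^{-a}$ with $3/4<a<1$. It remains to show that $E=\{W^t\to\bar x\}$ is a null event. The estimates below hold almost surely on $E$.

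On this event, $u^t\to\mu\mathbf 1$ with $\mu=20/3$, and (23) holds eventually with $y=\mathbf 1$. The gradients $G^t$ are bounded because there are finitely many losses. Subtracting (23) at consecutive times gives
$$\|\hat W^t-\hat W^{t-1}\|=O(\gamma_t+\epsilon_t+\epsilon_{t-1}).$$
By (12), $\|\hat W^t-W^t\|$ is square summable.

Next subtract two coordinates of (23), divide by $\alpha_t^{1/3}$, and apply the mean value theorem to the cube root. This gives
$$\hat W_i^t-\hat W_j^t=(k_1+o(1))(u_i^t-u_j^t)-(k_2+o(1))\alpha_t^{-1/3}(V_i^t-V_j^t)+O(\epsilon_t),$$
where $k_1=(R-1/3)/(3\mu)>9$ and $k_2=\mu^{-1/3}$. Define
$$w_t=\frac{\alpha_t^{1/3}}{\sqrt{s_t\alpha_t}},\qquad X_t=w_t[u^t],\qquad Y_t=\frac{[V^t]}{\sqrt{s_t\alpha_t}}.$$
Then
$$w_t[W^t]=k_1X_t-k_2Y_t+o(|X_t|+|Y_t|)+w_t\iota_t,\qquad\sum_t|\iota_t|^2<\infty.\tag{24}$$

Let $b=(1-a)/(3/2-a)\in(0,1/3)$. Since $\beta_t\sim(3/2-a)/t$, the ratios of consecutive terms of $\sqrt{s_t\alpha_t}$ and of $w_t$ are $1+(b+o(1))\beta_t$ and $1+(1/3-b+o(1))\beta_t$ respectively. Using $[G^t]=[M^t]$, (4), and (18), we obtain
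$$\begin{aligned}
Y_t&=Y_{t-1}-(b+o(1))\beta_tY_{t-1}+\sqrt{\beta_t}\,[M^t],\\
X_t&=X_{t-1}-(\tfrac23+b+o(1))\beta_tX_{t-1}+\beta_t\lambda w_t[W^{t-1}]+\sqrt{\beta_t}\,\alpha_t^{-2/3}[\tilde M^t].
\end{aligned}\tag{25}$$
These two recursions hold on every sample path, and their $o(1)$ terms are deterministic.

Let $J_t=\sum_{2\le k\le t}\beta_k|Y_{k-1}|^2$. Take squared moduli in the first recursion and sum. The martingale term has predictable quadratic variation $O(J_t)$, so (M) gives
$$0\le|Y_t|^2\le-2bJ_t+o(J_t)+O(\tau_t).$$
Hence $J_t=O(\tau_t)$.

*Step 5: escape.* Set
$$\kappa=k_1\lambda-\tfrac23-b,\qquad k_3=\frac{k_2\lambda}{\kappa+b}\ne0,\qquad\zeta_t=X_t-k_3Y_t.$$
Note that $\operatorname{Re}\kappa>8$. By (25),
$$\zeta_t=\zeta_{t-1}+\beta_t(\kappa\zeta_{t-1}+r_t)+\sqrt{\beta_t}\,n_t,\qquad n_t=\alpha_t^{-2/3}[\tilde M^t]-k_3[M^t],\tag{26}$$
for a predictable sequence $r_t$. The choice of $k_3$ cancels the leading term in $Y_{t-1}$, so (24) gives
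$$|r_t|\le o(|\zeta_{t-1}|+|Y_{t-1}|)+Cw_t|\iota_{t-1}|.$$
Let $I_t=\sum_{2\le k\le t}\beta_k|\zeta_{k-1}|^2$. Since $\beta_tw_t^2=\alpha_t^{-4/3}$ is bounded and $J_t=O(\tau_t)$,
$$\sum_{k\le t}\beta_k|r_k|^2=o(I_t+\tau_t).\tag{27}$$

The signs $\sigma_4,\sigma_5,\sigma_6$ give $\mathbb E_{t-1}|[M^t]|^2\ge3$. Therefore $\mathbb E_{t-1}|n_t|^2\ge|k_3|^2$ for large $t$. The conditional fourth moments of $n_t$ are bounded and $\sum\beta_t^2<\infty$, so (M) yields
$$\sum_{k\le t}\beta_k|n_k|^2\ge|k_3|^2\tau_t-O(1).$$

Take squared moduli in (26) and sum. The cross terms between $\zeta_{k-1}$ and $r_k$ total $o(I_t+\tau_t)$, by (27) and the Cauchy–Schwarz inequality. The martingale term has predictable quadratic variation $O(I_t+\tau_t)$, so it is also $o(I_t+\tau_t)$. Dropping the squared drift, we find that for all large $t$,
$$|\zeta_t|^2\ge16I_t+|k_3|^2\tau_t-o(I_t+\tau_t)\ge I_t+1.$$
It follows that $I_{t+1}+1\ge(1+\beta_{t+1})(I_t+1)$. Since $\prod_{k\le t}(1+\beta_k)\asymp\alpha_t$, we conclude that $|\zeta_t|^2\ge c\alpha_t$ eventually.

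On the other hand, $[u^t]$ and $\alpha_t^{-1/3}[V^t]$ are bounded, and $s_t\alpha_t\to\infty$. Thus $|\zeta_t|^2=O(w_t^2)=o(\alpha_t^{2/3})$. This contradiction shows that $\mathbb P(E)=0$. ∎

### B.2 Proof of Theorem 4

The solution set is $\mathcal Z=\{(x,\mathbf 1-x):x\in[0,1]^d\}$. The function
$$h(r)=\frac{63(1-r)^3}{r^3-(1-r)^3}$$
is a decreasing diffeomorphism from $(1/2,1)$ onto $(0,\infty)$, and it maps $(2/3,3/4)$ onto $J=(63/26,9)$. On $\mathcal K$, set
$$\mu_i(x)=h(x_i)+\kappa h'(x_i)X_i(x).$$
Because $X$ points strictly inward, $\mu_i(\mathcal K)\subset J$ for all small $\kappa>0$. Using a cutoff, extend $\mu_i$ to a smooth function on $\mathbb R^d$ that is constant outside a compact set and takes values in a compact subinterval of $J$. In particular, $\mu_i>2$.

With independent uniform signs $\sigma_i,\sigma_i',\sigma_i''$, define
$$f_\xi(x,x')=f(x,x')+\sum_{i=1}^d\Big[\sigma_i\sqrt{\mu_i(x)-2}\,\sin(x_i+x_i'-1)+\sigma_i'x_i+8\sigma_i''x_i'\Big].$$
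These functions have mean $f$ and bounded Hessians, and they satisfy Assumption 1 with $\nu=1/2$. On $\mathcal Z$ the sine vanishes and $\nabla f=-\mathbf 1$, so
$$m(x,\mathbf 1-x)=\big(\mu(x),\ \mu(x)+63\cdot\mathbf 1\big).$$

Write $u^t=(v^t,v'^t)$. Theorem 2 gives $\operatorname{dist}(W^t,\mathcal Z)\to0$. By Lemma 2(c) and Kronecker's lemma,
$$v'^t-v^t\to63\cdot\mathbf 1,\qquad v^t=\alpha_t^{-1}\sum_{k\le t}s_k\mu(x^{k-1})+o(1).$$
Thus $v^t$ lies eventually in a compact subset of $J^d$.

The first block $x$ of $\Pi(v,v')$ satisfies $x_i^3/(1-x_i)^3=v_i'/v_i$. The set $\{v'=v+63\cdot\mathbf 1\}$ is forward invariant under (5), and on it this relation is $v_i=h(x_i)$. There, for $x\in\mathcal K$, equation (5) becomes
$$h'(x_i)\dot x_i=\mu_i(x)-h(x_i)=\kappa h'(x_i)X_i(x),$$
which is $\dot x=\kappa X(x)$.

By Theorem 2, $x_i^t=h^{-1}(v_i^t)+o(1)$, so $x^t\in\mathcal K$ for large $t$. The sequence $\{u^t\}$ follows (5) and approaches the invariant set above. Uniform continuity of the two semiflows on compact sets and bounded time intervals shows that $\{x^t\}$ follows the semiflow of $\kappa X$. ∎
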